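# Strongly pseudomonotone Lipschitz operators on a Hilbert space are bi-Lipschitz homeomorphisms up to a scalar factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial extragradient algorithms of Thong and Hieu are analyzed for operators that are γ-strongly pseudomonotone and L-Lipschitz on a whole Hilbert space. A strongly monotone Lipschitz operator is a bi-Lipschitz homeomorphism by Zarantonello's theorem, and we ask how much of this survives in the larger class. We show that every continuous strongly pseudomonotone operator on the whole space is surjective, and becomes a homeomorphism after multiplication by a positive function. In the Lipschitz case the product can be made bi-Lipschitz, with distortion at most an absolute constant times (L/γ)². The exponent 2 is optimal in every dimension at least two. In infinite dimension, a Lipschitz coercive operator that is only pseudomonotone need not be surjective.

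**MSC:** 47H05, 47J05, 47J20

**Keywords:** Variational inequality problem; Strongly pseudomonotone operator; Zarantonello's theorem; Surjectivity; Bi-Lipschitz homeomorphism

## 1. Introduction

Throughout, $H\neq\{0\}$ is a real Hilbert space. An operator $A:H\to H$ and a nonempty closed convex set $C\subset H$ define the variational inequality problem

$$\text{find } x^*\in C \text{ with } \langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in C.\tag{VIP}$$

Thong and Hieu [1] solve (VIP) by two inertial extragradient algorithms. Their iterates may leave $C$, and they assume that $A$ is $\gamma$-strongly pseudomonotone and $L$-Lipschitz on all of $H$. They present this class as an enlargement of the strongly monotone one.

In the strongly monotone class, the same two constants control the global behavior of the operator. By Zarantonello's theorem [2], $A$ is then a bijection of $H$ with

$$\gamma\|x-y\|\le\|Ax-Ay\|\le L\|x-y\|.$$

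It is natural to ask what remains of this under the hypothesis of [1].

There are two difficulties. First, $A-f$ need not be pseudomonotone, so existence theorems for pseudomonotone problems do not apply directly to the equation $Ax=f$. Second, $A$ need not be injective (Example 1). The reason is that multiplying $A$ by a function lying between two positive constants preserves strong pseudomonotonicity and all solution sets of (VIP), but can fold the map. The question therefore becomes:

> *Is this scalar freedom the only obstruction to Zarantonello's theorem? If so, how much distortion remains after the best rescaling?*

We first recall the closest results. Minty [3] and Browder [4] proved that continuous coercive monotone operators are surjective. Liu, Moursi and Vanderwerff [5] studied surjectivity and uniform continuity of the inverse for uniformly monotone operators, and Kovalev [6] proved quasisymmetry of δ-monotone maps. All of these require monotonicity.

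For strongly pseudomonotone operators, Kim, Vuong and Khanh [7] proved unique solvability of (VIP), which settles $Ax=f$ for $f=0$. Error bounds relative to the solution appear in [7,8]. Brito, Lara and Yuan [9] recently proved, under additional hypotheses, that $I+cA$ is surjective for a class containing pseudomonotone operators with a zero. Rescaling a pseudomonotone map into a gradient is studied in [10]. We know of no earlier invertibility theorem for the class used in [1].

We answer both parts of the question. A continuous strongly pseudomonotone operator on $H$ is surjective and has an explicit rescaling that is a homeomorphism (Theorem 3.1). If the operator is also Lipschitz, some rescaling is bi-Lipschitz with distortion $O((L/\gamma)^2)$, independently of the dimension (Theorem 3.2). This order is optimal when $\dim H\ge2$ (Theorem 3.3). The explicit rescaling only achieves order $(L/\gamma)^3$, so the optimal bound needs a different construction.

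We describe a point by the hyperplane through it orthogonal to $Ax$. This idea comes from demand theory under the weak axiom of revealed preference; see [10,11]. The supremum formula in Lemma 3.1 is modeled on McShane's [12].

Section 2 sets up these coordinates. Section 3 contains the theorems and their proofs, and Section 4 gives three examples.

## 2. Preliminaries

We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$.

**Definition 2.1.** (i) An operator $A:H\to H$ is *$\gamma$-strongly pseudomonotone* on $H$, where $\gamma>0$, if

$$\langle Ay,x-y\rangle\ge0\ \Longrightarrow\ \langle Ax,x-y\rangle\ge\gamma\|x-y\|^2\qquad\forall x,y\in H.$$

It is *pseudomonotone* if this holds with $\gamma=0$.

(ii) A *rescaling* of $A$ is a map $x\mapsto\lambda(x)Ax$ with $\lambda:H\to(0,\infty)$.

(iii) The *distortion* of a bi-Lipschitz map $\Phi$ is $\operatorname{Lip}(\Phi)\operatorname{Lip}(\Phi^{-1})$.

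**Lemma 2.1** ([7]). *If $A$ is continuous and strongly pseudomonotone on a nonempty closed convex set $C\subset H$, then (VIP) has exactly one solution.*

Let $A$ be continuous and $\gamma$-strongly pseudomonotone on $H$. Taking $C=H$ shows that $A$ has a unique zero $p$. Replacing $A$ by $A(p+\cdot)/\gamma$, we use the normalization

$$A0=0,\qquad\gamma=1.\tag{1}$$

In the Lipschitz case the Lipschitz constant becomes $\kappa:=L/\gamma\ge1$. For $x\ne0$ put

$$u_x=\frac{Ax}{\|Ax\|},\qquad h_x=\langle u_x,x\rangle.$$

**Lemma 2.2.** *Assume (1), and let $x,y\neq0$.*

(i) *$\|x\|^2\le\|Ax\|h_x$, and hence $0<h_x\le\|x\|\le\|Ax\|$.*

(ii) *If $\langle u_y,x-y\rangle\ge0$, then $\|x-y\|^2\le\|Ax\|\langle u_x,x-y\rangle$.*

(iii) *$\max\{\langle Ax,x-y\rangle,\langle Ay,y-x\rangle\}\ge\frac12\|x-y\|^2$.*

(iv) *If $A$ is $\kappa$-Lipschitz, then*

$$\|u_x-u_y\|\le\frac{2\kappa\|x-y\|}{\|Ax\|},\qquad|h_x-h_y|\le\|x-y\|+\|x\|\|u_x-u_y\|\le3\kappa\|x-y\|.$$

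**Proof.** Parts (i) and (ii) follow from the definition. For (iii), let $w=(x+y)/2$. By symmetry we may assume $\langle Aw,x-y\rangle\ge0$, and then $\langle Ax,x-w\rangle\ge\|x-w\|^2$. For (iv), use $\|u_x-u_y\|\le2\|Ax-Ay\|/\|Ax\|$ and $h_y-h_x=\langle u_y,y-x\rangle+\langle u_y-u_x,x\rangle$. ∎

**Lemma 2.3.** *Assume (1). For each unit vector $u$ and each $h>0$ there is exactly one point $x=X(u,h)\neq0$ with $(u_x,h_x)=(u,h)$. The map $X$ is continuous, and $X(u,h)\to0$ uniformly in $u$ as $h\to0$. If $A$ is $\kappa$-Lipschitz, then*

$$\|x-y\|\le2\kappa|h_x-h_y|+3\kappa\|y\|\|u_x-u_y\|\qquad\forall x,y\ne0.\tag{2}$$

**Proof.** The half-space $C=\{z:\langle u,z\rangle\ge h\}$ does not contain the zero of $A$. So $x$ solves (VIP) on $C$ exactly when $\langle u,x\rangle=h$ and $Ax$ is a positive multiple of $u$. Lemma 2.1 gives existence and uniqueness.

Given $x,y\neq0$, put $z=y+(h_x-\langle u_x,y\rangle)u_x$. Then

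$$\|z-y\|\le|h_x-h_y|+\|y\|\|u_x-u_y\|.$$

Since $\langle u_x,z-x\rangle=0$, we have

$$\|z-x\|^2\le\langle Az,z-x\rangle=\big\langle Az-\|Ay\|u_x,\,z-x\big\rangle.$$

Therefore

$$\|x-y\|\le\|z-y\|+\|Az-Ay\|+\|Ay\|\|u_x-u_y\|.$$

This proves continuity of $X$ at $(u_y,h_y)$, and it gives (2) in the Lipschitz case. The same argument with $z=h_xu_x$ gives $\|x\|\le h_x+\|A(h_xu_x)\|$, which proves the statement about $h\to0$. ∎

## 3. Main results

We begin with a result that needs only continuity.

**Theorem 3.1.** *Let $A:H\to H$ be continuous and strongly pseudomonotone on $H$, with zero $p$. Then*

$$\Pi(x)=\frac{\langle Ax,x-p\rangle}{\|Ax\|^2}\,Ax\quad(x\neq p),\qquad\Pi(p)=0,$$

*is a homeomorphism of $H$ onto $H$. Moreover, $A^{-1}(f)$ is nonempty and compact for every $f\in H$.*

**Proof.** Under (1) we have $\Pi(x)=h_xu_x$. This map is continuous, including at $0$ because $h_x\le\|x\|$. By Lemma 2.3 it has the continuous inverse $hu\mapsto X(u,h)$, $0\mapsto0$.

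Let $f\ne0$ and $u=f/\|f\|$. The solutions of $Ax=f$ are the points $X(u,h)$ satisfying

$$\|AX(u,h)\|=\|f\|.\tag{3}$$

The left side is continuous in $h$, tends to $0$ as $h\to0$, and is at least $h$. So the roots of (3) form a nonempty compact subset of $(0,\|f\|]$. ∎

In the Lipschitz case, each evaluation of $X$ in the scalar equation (3) is a problem (VIP) on a half-space, to which the algorithms of [1] apply.

**Corollary 3.1.** *If $A$ is $\gamma$-strongly pseudomonotone and $L$-Lipschitz on $H$, then $\Pi$ is bi-Lipschitz with distortion at most $40\kappa^3$.*

**Proof.** Assume (1) and let $x,y\ne0$. Lemma 2.2 gives

$$\|\Pi x-\Pi y\|\le|h_x-h_y|+h_x\|u_x-u_y\|\le5\kappa\|x-y\|.$$

Conversely, $|h_x-h_y|\le\|\Pi x-\Pi y\|$ and $h_y\|u_x-u_y\|\le2\|\Pi x-\Pi y\|$. Since $\|y\|\le\kappa h_y$, (2) gives $\|x-y\|\le8\kappa^2\|\Pi x-\Pi y\|$. ∎

The exponent 3 cannot be lowered for $\Pi$ (Example 2). Our main theorem gives a better rescaling.

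**Theorem 3.2.** *There is an absolute constant $c_0$ with the following property. Let $A:H\to H$ be $\gamma$-strongly pseudomonotone and $L$-Lipschitz on $H$. Then there is a function $\lambda:H\to[\gamma/L,41]$ such that $\Phi=\lambda A$ maps $H$ onto $H$ and*

$$\frac{\gamma^2}{76L}\|x-y\|\le\|\Phi x-\Phi y\|\le c_0L\|x-y\|\qquad\forall x,y\in H.$$

We will take $\Phi x=R(x)u_x$, where $R$ is $O(\kappa)$-Lipschitz, lies between $\|x\|$ and $41\|Ax\|$, and increases with $h_x$ in a uniform way. To express the last property, write, for $k>0$ and $x,y\ne0$,

$$y\preceq_kx\quad\Longleftrightarrow\quad h_x-h_y\ge k\|u_x-u_y\|.$$

The function $R$ is assembled from the following cut-off functions. The numerical constants are not optimized.

**Lemma 3.1.** *Assume (1), and let $A$ be $\kappa$-Lipschitz. For each $r>0$ there is $\varphi_r:H\to[0,1]$ such that:*

(a) *$\varphi_r(x)=1$ if $\|x\|\ge r$, and $\varphi_r(x)=0$ if $\|Ax\|\le r/20$;*

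(b) *$\varphi_r$ is $(10^{10}\kappa/r)$-Lipschitz;*

(c) *$y\preceq_{17r}x$ implies $\varphi_r(y)\le\varphi_r(x)$;*

(d) *if $\varphi_r(x)>0$, then $y\preceq_{17r/2}x$ for some $y$ with $\|y\|\ge r/2$.*

**Proof.** The operator $x\mapsto A(rx)/r$ has the same constants as $A$, so we may take $r=1$. Put $B=\{x:0<\|x\|\le1\}$ and $\varepsilon=10^{-3}$. For $x,y\ne0$ define

$$\theta(y,x)=\|u_x-u_y\|,\qquad g(y,x)=\langle u_x,x-y\rangle,\qquad E(y,x)=\Big(\theta(y,x)-\frac{h_x-h_y}{17}\Big)_+.$$

Note that $E(y,x)\le E(y,z)+E(z,x)$.

*Step 1: elementary inequalities.* Let $x,y\in B$ and $d=\|x-y\|\le2$, and omit the arguments $(y,x)$. Since $h_x-h_y=g+\langle u_x-u_y,y\rangle$,

$$|h_x-h_y-g|\le\theta.\tag{4}$$

Thus $17\theta\le17E+g+\theta$, which gives

$$\theta\le2E+g_+/16.\tag{5}$$

Consequently,

$$\langle u_y,x-y\rangle\ge g-d\theta\ge g-2dE-g_+/8.\tag{6}$$

If $\|Ax\|,\|Ay\|\le a$, then Lemma 2.2(iii) and (6) give $d^2/2\le a(\frac98|g|+2dE)$. Hence

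$$d\le4aE+\tfrac32\sqrt{a|g|}.\tag{7}$$

*Step 2: the construction.* Call a pair $(y,z)\in B\times B$ *admissible* if

$$\langle u_y,z-y\rangle\ge0\qquad\text{and}\qquad\|Az\|E(y,z)^2\le\varepsilon^2g(y,z).$$

Every pair $(z,z)$ is admissible. By Lemma 2.2(ii), an admissible pair satisfies

$$\|z-y\|^2\le\|Az\|\,g(y,z),\qquad\text{and so}\qquad\|y\|\le2\|Az\|.\tag{8}$$

For $z\in B$ and $x\ne0$, define

$$\psi(z,x)=\max\Big\{\|Az\|E(z,x),\ \sqrt{\|Az\|\,g(z,x)_-},\ 10^{-5}\|Az\|/\kappa\Big\},$$

$$\rho(x)=\sup\big\{\|y\|-10^4\psi(z,x):(y,z)\text{ admissible}\big\}.\tag{9}$$

Set $\varphi_1(x)=\min\{1,(10\rho(x)-8)_+\}$ and $\varphi_1(0)=0$.

If $x\preceq_{17}\tilde x$, then $E(z,\tilde x)\le E(z,x)$ and

$$g(z,\tilde x)-g(z,x)=h_{\tilde x}-h_x-\langle u_{\tilde x}-u_x,z\rangle\ge0.$$

So $\rho(x)\le\rho(\tilde x)$, which proves (c).

For $x\in B$, the pair $(x,x)$ gives $\rho(x)\ge0.9\|x\|$. Thus $\varphi_1=1$ on the unit sphere. If $\|x\|>1$, Lemma 2.3 provides $h<h_x$ with $\|X(u_x,h)\|=1$, and (c) gives $\varphi_1(x)=1$. This proves the first half of (a).

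*Step 3: passing from $z$ to $x$.* Fix an admissible pair $(y,z)$ and $x\in B$. Write

$$a=\|Az\|,\quad\psi=\psi(z,x),\quad t=\sqrt{a\,g(y,z)},\quad s=\sqrt{a\,g(z,x)_+},\quad m=\sqrt{s^2+t^2}.$$

Then $\|z-y\|\le\min\{t,2\}$ and $aE(y,z)\le\varepsilon t$. We claim that

$$\psi\le\varepsilon m\quad\Longrightarrow\quad a\,g(y,x)\ge m^2/2\quad\text{and}\quad aE(y,x)\le2\varepsilon m.\tag{10}$$

The second conclusion follows from the triangle inequality for $E$. For the first, start from

$$g(y,x)=g(z,x)+g(y,z)+\langle u_x-u_z,z-y\rangle.$$

We have $a\,g(z,x)\ge s^2-\psi^2$. By (5), $a\|z-y\|\theta(z,x)\le2t\psi+s^2/8$. Therefore

$$a\,g(y,x)\ge\tfrac78m^2-2m\psi-\psi^2\ge m^2/2.$$

*Step 4: for $x\in B$, the supremum (9) may be restricted to pairs with $\|Az\|\le8\|Ax\|$.* Keep the notation of Step 3 and suppose $a>8\|Ax\|$. Applying (7) to $(z,x)$ gives $\|x-z\|\le6\psi+2s$. Hence

$$d:=\|x-y\|\le3m+6\psi.$$

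If $\psi>\varepsilon m$, then $d\le3006\psi$, and we put $y'=x$.

If $\psi\le\varepsilon m$, then $d\le4m$, and (10) gives

$$dE(y,x)\le\frac{8\varepsilon m^2}{a}\le16\varepsilon\,g(y,x).$$

By (6), $\langle u_y,x-y\rangle\ge0$. Also

$$\|Ax\|E(y,x)^2\le\frac a8\cdot\frac{4\varepsilon^2m^2}{a^2}\le\varepsilon^2g(y,x).$$

So $(y,x)$ is admissible, and we put $y'=y$.

In both cases $(y',x)$ is admissible and $\|y'\|\ge\|y\|-3006\psi$. Since $\psi(x,x)\le\psi/8$,

$$\|y'\|-10^4\psi(x,x)\ge\|y\|-10^4\psi.$$

Thus $(y,z)$ can be replaced by $(y',x)$, which proves the assertion. Together with (8), it gives $\rho(x)\le16\|Ax\|$ on $B$. This proves the second half of (a).

*Step 5: proof of (b).* Let $x,\tilde x\in B$, $\delta=\|x-\tilde x\|$ and $\theta=\theta(x,\tilde x)$. Take an admissible pair $(y,z)$ with $a=\|Az\|\le8\|Ax\|$. Put $b=\max\{a,\|Ax\|\}$, $\psi=\psi(z,x)$ and $g=g(z,x)$.

Lemma 2.2(iv) gives $b\theta\le16\kappa\delta$ and $|h_x-h_{\tilde x}|\le\delta+\theta$. Since $a\le\kappa$,

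$$aE(z,\tilde x)\le\psi+a\theta+a(\delta+\theta)/17\le\psi+17\kappa\delta.\tag{11}$$

Next, (7) with the bound $b$ gives

$$\|x-z\|\le6\frac ba\psi+\tfrac32\sqrt{b\,g_+}.$$

Multiplying by $a\theta$ and using $\frac32\xi\eta\le\xi^2+\eta^2$, we obtain

$$a\theta\|x-z\|\le6\psi b\theta+ag_++ab\theta^2\le96\kappa\delta\psi+ag_++256\kappa^2\delta^2.$$

We also have $g(z,\tilde x)\ge g-\delta-\theta\|x-z\|$ and $a\le10^5\kappa\psi$. Therefore

$$-a\,g(z,\tilde x)\le ag_-+(10^5+96)\kappa\delta\psi+256\kappa^2\delta^2\le(\psi+10^5\kappa\delta)^2.\tag{12}$$

By (11) and (12), $\psi(z,\tilde x)\le\psi(z,x)+10^5\kappa\delta$. Step 4 now yields $\rho(\tilde x)\ge\rho(x)-10^9\kappa\delta$. By symmetry, $\varphi_1$ is $10^{10}\kappa$-Lipschitz on $B$. It vanishes near $0$ and equals $1$ for $\|x\|\ge1$, so (b) follows.

*Step 6: proof of (d).* If $\|x\|>1$, take $y=x$. Otherwise choose an admissible pair with $\|y\|-10^4\psi(z,x)>0.8$, and use the notation of Step 3. Then $\|y\|>0.8$ and $\psi<2\cdot10^{-5}$.

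Suppose first that $m\ge1/10$. Then (10) applies, and for the pair $(y,x)$ it gives $E\le4\varepsilon g/m\le g/25$. If $\theta\ge2E$, then

$$h_x-h_y\ge17(\theta-E)\ge17\theta/2.$$

If $\theta<2E$, then $g>12\theta$, and (4) gives $h_x-h_y\ge11\theta$. In either case $y\preceq_{17/2}x$.

Suppose now that $m<1/10$. Then $\|z\|>0.7$, so $h_z>0.49/a$ by Lemma 2.2(i). Put

$$w=X\Big(u_z,\ h_z-\frac1{100a}\Big).$$

Lemma 2.2(ii) gives $\|z-w\|^2\le1/100$, and hence $\|w\|>1/2$. Finally,

$$h_x-h_w\ge17\Big(\theta(z,x)-\frac\psi a\Big)+\frac1{100a}\ge17\,\theta(w,x).$$

So $w$ is the required point. ∎

**Proof of Theorem 3.2.** Assume (1). Properties (d), (c) and (a) give

$$\varphi_r(x)>0\quad\Longrightarrow\quad\varphi_{r/2}(x)=1.\tag{13}$$

For $x\ne0$, define

$$R(x)=h_x+\sum_{j\in\mathbb Z}2^j\varphi_{2^j}(x),\qquad\Phi x=R(x)u_x,$$

and put $R(0)=0$, $\Phi0=0$.

By (a), there is a largest dyadic number $r(x)=2^j$ with $\varphi_{r(x)}(x)>0$, and $r(x)\le20\|Ax\|$. By (13), the series lies between $r(x)$ and $2r(x)$. It is also at least $\|x\|$, because $\varphi_{2^j}(x)=1$ whenever $2^j\le\|x\|$. Thus

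$$\max\{\|x\|,r(x)\}\le R(x)\le41\|Ax\|.\tag{14}$$

Hence $\lambda(x)=R(x)/\|Ax\|$ lies in $[1/\kappa,41]$. We set $\lambda(0)=1$.

We first prove the upper estimate. Near a given $x\ne0$ we have $\varphi_{r(x)}>0$ and $\varphi_{2r(x)}<1$. By (13), all other terms of the series are constant there. So (b) and Lemma 2.2(iv) show that $R$ is locally Lipschitz on $H\setminus\{0\}$ with constant $(2\cdot10^{10}+3)\kappa$. Since $R$ is continuous at $0$ by (14), this constant is valid on $H$. For $x,y\neq0$ it follows that

$$\|\Phi x-\Phi y\|\le|R(x)-R(y)|+R(x)\|u_x-u_y\|\le(2\cdot10^{10}+85)\,\kappa\|x-y\|.$$

For the lower estimate, let $x,y\ne0$ with $h_y\le h_x$, and put $\theta=\|u_x-u_y\|$. Suppose $h_x-h_y\ge17r(y)\theta$. Then (c) gives $\varphi_r(y)\le\varphi_r(x)$ for dyadic $r\le r(y)$, and this inequality is trivial for dyadic $r>r(y)$. So $R(x)-R(y)\ge h_x-h_y$ in this case. In every case, therefore,

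$$h_x-h_y\le|R(x)-R(y)|+17R(y)\theta.$$

We have $|R(x)-R(y)|\le\|\Phi x-\Phi y\|$ and $R(y)\theta\le2\|\Phi x-\Phi y\|$. Using (2) and (14), we obtain

$$\|x-y\|\le2\kappa|R(x)-R(y)|+37\kappa R(y)\theta\le76\kappa\|\Phi x-\Phi y\|.$$

Both estimates extend by continuity to the case where one point is $0$.

Finally, for each unit vector $u$, the function $h\mapsto R(X(u,h))$ is continuous, tends to $0$ as $h\to0$, and is at least $h$. It therefore takes every positive value, so $\Phi$ is onto. Undoing the normalization multiplies $\Phi$ by $\gamma$ and gives the stated constants. ∎

Since $\lambda\ge\gamma/L$, we obtain the following reformulation.

**Corollary 3.2.** *Let $A$ be $\gamma$-strongly pseudomonotone and $L$-Lipschitz on $H$. Then there is a $(\gamma^2/L)$-strongly pseudomonotone bi-Lipschitz homeomorphism $\Phi$ of $H$, with distortion at most $76c_0(L/\gamma)^2$, such that the problems (VIP) for $A$ and for $\Phi$ have the same solution on every nonempty closed convex set.*

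A strongly monotone operator has distortion at most $L/\gamma$. We now show that the square is unavoidable in the larger class.

**Theorem 3.3.** *Let $\dim H\ge2$ and $\kappa\ge4$. There is an operator on $H$ that is $\frac12$-strongly pseudomonotone and $\frac\kappa2$-Lipschitz, and all of whose bi-Lipschitz rescalings have distortion at least $\kappa^2/16$.*

**Proof.** Put $k=\kappa/2-1\ge\kappa/4$ and $\delta=1/(16k)$. Let $\omega:\mathbb R\to[-\delta,\delta]$ be a continuous periodic piecewise linear function with slopes $\pm k$, and let $\alpha(r)=\omega(\log r)$. Let $Q_\beta$ rotate a fixed plane through the angle $\beta$ and fix its orthogonal complement. Define

$$Ax=Q_{\alpha(\|x\|)}x,\qquad A0=0.$$

For $0<\|y\|\le\|x\|$ we have

$$\|Ax-Ay\|\le\|x-y\|+k\|y\|\log\frac{\|x\|}{\|y\|}\le(1+k)\|x-y\|.$$

So $A$ is $\frac\kappa2$-Lipschitz.

To check strong pseudomonotonicity, take a line $x(t)=q+te$ with $\|e\|=1$ and $q\perp e$. Put $f(t)=\langle Ax(t),e\rangle$ and $T=4\delta\|q\|=\|q\|/(4k)$. Since $\|Q_{\alpha(r)}-I\|\le\delta$,

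$$|f(t)-t|\le\delta(\|q\|+|t|).\tag{15}$$

For $|t|\ge T$, this gives $|f(t)-t|\le\frac5{16}|t|$. For almost every $t\in(-T,T)$,

$$f'(t)\ge1-\delta-\frac{k|t|}{\|x(t)\|}\ge\frac{11}{16}.$$

Hence $f$ has a unique zero $t_0$, and $f<0$ to its left. By (15), $|t_0|\le\frac4{15}T$.

For $t_0\le t\le T$ we have $f(t)\ge\frac{11}{16}(t-t_0)$. For $t\ge T$ we have

$$f(t)\ge\tfrac{11}{16}t\ge\tfrac{11}{16}\cdot\tfrac{15}{19}(t-t_0)\ge\tfrac12(t-t_0).$$

Thus $f(s)\ge0$ and $t>s$ imply $f(t)\ge\frac12(t-s)$. This is strong pseudomonotonicity with modulus $\frac12$.

Now let $\Phi=\lambda A$ satisfy $\sigma\|x-y\|\le\|\Phi x-\Phi y\|\le\Lambda\|x-y\|$ with $\sigma>0$. Fix a unit vector $v$ in the plane of rotation, and consider the curve $c(r)=rQ_{-\alpha(r)}v$, with $c(0)=0$. Its speed is $\sqrt{1+k^2}$ almost everywhere, and $Ac(r)=rv$.

So $\Phi$ maps the curve continuously and injectively into the ray $\mathbb R_+v$, starting from $0$. The image is therefore traversed monotonically. Comparing lengths gives

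$$\|\Phi c(r)\|\ge\sigma kr.$$

Choose $r$ at which $\alpha$ is differentiable, and put $x=c(r)$. For small $s>0$, the angle between $\Phi x$ and $\Phi((1+s)x)$ is $k\log(1+s)$. Hence

$$\Lambda sr\ge\|\Phi x-\Phi((1+s)x)\|\ge\sigma kr\sin\big(k\log(1+s)\big).$$

Letting $s\to0$ gives $\Lambda/\sigma\ge k^2\ge\kappa^2/16$. ∎

## 4. Illustrations

**Example 1** (a rescaling is needed). Let $Ax=\mu(\|x\|)x$, where $\mu=1$ on $[0,1]$, $\mu=1/4$ on $[2,\infty)$, and $\mu$ is affine on $[1,2]$. This operator is Lipschitz and $\frac14$-strongly pseudomonotone. If $\|f\|=1$, the solutions of $Ax=f$ are $f$, $4f/3$ and $4f$. So $A$ is not injective. Moreover, $A-f$ is not pseudomonotone, since it is continuous and its zero set is not convex.

**Example 2** (the explicit rescaling is not optimal). On $\mathbb R^3$, let

$$Ax=(x_1-kx_2,\ kx_1+x_2,\ x_3).$$

Then $\gamma=1$, $\kappa=\sqrt{1+k^2}$, and $\Pi x=\|x\|^2Ax/\|Ax\|^2$. Differentiation gives $D\Pi(e_1)e_3=\kappa^{-2}e_3$ and $D\Pi(e_3)e_1=Ae_1$, which has norm $\kappa$. So $\Pi$ has distortion at least $\kappa^3$.

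**Example 3** (pseudomonotonicity and coercivity are not enough). In finite dimension, every continuous coercive operator is surjective by degree theory. We construct a Lipschitz, coercive, pseudomonotone operator on $H=\mathbb R\times\ell^2$ that is not surjective.

Let $(e_n)$ be the standard basis of $\ell^2$. Define $G:\mathbb R\to\ell^2$ by $G=0$ on $(-\infty,1]$, $G(1+1/n)=e_n$, affine interpolation between these points, and $G=e_1$ on $[2,\infty)$. Then $1/\sqrt2\le\|G(t)\|\le1$ for $t>1$.

Let $D$ be the diagonal operator $De_n=e_n/(3n^2)$. The curve $DG$ is continuous at $t=1$ and its affine pieces have speed at most $2\sqrt2/3$, so it is $1$-Lipschitz. With $P$ the projection onto the closed unit ball of $\ell^2$, put

$$M(t,x)=\big(t,\ D^2(x-G(t))+x-Px\big).$$

The operator $M$ is Lipschitz. It is monotone, since the differences between any two points satisfy

$$\langle\Delta M,(\Delta t,\Delta x)\rangle\ge|\Delta t|^2+\|D\Delta x\|^2-|\Delta t|\,\|D\Delta x\|\ge0.$$

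It is coercive, since $\langle M(t,x),(t,x)\rangle\ge t^2+\|x\|^2-2\|x\|$. Pairing its second component with $x-G(t)$ shows that this component vanishes exactly when $x=G(t)$.

Now let $A=\mu M$, where

$$\mu(t,x)=1+\min\{1,\ \sqrt2\|x\|+(|t|-1)_+\}.$$

Then $A$ is pseudomonotone and coercive. It is Lipschitz because $\mu$ is Lipschitz and is constant outside a bounded set. If $A(t,x)=(c,0)$ with $c>0$, then $x=G(t)$. In that case $c=t$ for $0<t\le1$, and $c=2t$ for $t>1$. So $A$ omits every point $(c,0)$ with $1<c\le2$.

## 5. Conclusions

For operators that are strongly pseudomonotone and Lipschitz on a whole Hilbert space, a bounded scalar factor is the only obstruction to Zarantonello's theorem. In dimension at least two, the best distortion that can be guaranteed after rescaling has order exactly $(L/\gamma)^2$. Continuity and strong pseudomonotonicity on the whole space already give surjectivity and a homeomorphic rescaling. The best constant in front of $(L/\gamma)^2$ is not determined here.
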